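\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\kt}{\rangle}
\newcommand{\br}{\langle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{A First-Order Transition in the Distribution of Multipartite Entanglement\\ of a Random Pure State of Many Large Qudits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the purity of a random pure state of $n$ qudits, averaged over all balanced bipartitions (the potential of multipartite entanglement). We let $n\to\infty$, with local dimension a prime power $d\ge n$. For odd $n$ and $\ln d=o(n)$, we determine the free energy of this potential at every positive temperature. It has a single transition, of first order, at which the excess purity drops to $0.488\ldots$ of its typical value. For even $n$, we prove that the same formula holds outside an explicit temperature window, and that every subsequential limit of the free energy has a first-order transition in that window. In both cases, the probability that the excess purity is at most a fixed fraction $x\in(0,1/4]$ of its typical value is $(1-\sqrt{1-x})^{d^n(1+o(1))}$. To this order, it equals the volume of a spherical cap around one absolutely maximally entangled state.
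\end{abstract}

\maketitle

Quantum codes and secret sharing schemes call for states that are strongly entangled across many bipartitions at once~\cite{Scott,Helwig}. A random pure state is nearly maximally entangled across any given cut~\cite{Lubkin,Page}, and for one cut the probability of doing better is well understood. Facchi {\it et al.}~\cite{FMPPS} and Nadal, Majumdar and Vergassola~\cite{NMV} treated the Schmidt eigenvalues as a Coulomb gas and found phase transitions in their distribution. Reference~\cite{NMV} computed the large deviation functions of the Renyi entropies, including the probability of approaching maximal entanglement.

For many cuts the Coulomb gas is not available, because different cuts have different Schmidt bases. De Pasquale {\it et al.}~\cite{DP} asked whether phase transitions survive when all balanced bipartitions are considered together. Ten years later the multipartite problem was still described as lacking a complete characterization~\cite{FPPSY}. In this Letter we answer their question for many qudits of large dimension. There is a transition, it is of first order, and the ordered phase is governed by a sparse set of special states.

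Consider $n$ qudits of dimension $d$, and put
\[
D=d^n,\qquad k=\lfloor n/2\rfloor,\qquad N=d^k,\qquad \theta=N^2/D .
\]
Thus $\theta=1$ for even $n$ and $\theta=1/d$ for odd $n$. The letter $A$ denotes a set of $k$ qudits, $B$ its complement, and an overline the average over all $A$. For a unit vector $\psi$ with reduced density matrices $\rho_A$, the potential of multipartite entanglement is $\overline{\Tr\rho_A^2}$~\cite{Scott,FFPP}. We measure its excess over $1/N$ by the energy
\begin{equation}
\cE(\psi)=\theta^{-1}\left(N\,\overline{\Tr\rho_A^2}-1\right)\ge0 .
\end{equation}
The states of zero energy are maximally entangled across every cut. They are called absolutely maximally entangled, or {\it perfect}. They exist when $d\ge n$ is a prime power~\cite{HC}. Indeed, any $k$ symbols of an $[n,k]$ Reed--Solomon codeword are arbitrary and determine the others, so the uniform superposition of the codewords is perfect.

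Let $\Pr$ and $d\psi$ denote the Haar probability measure. The mean energy is $\br\cE\kt=(1-N^{-2})/(1+D^{-1})$~\cite{Lubkin}, which tends to $1$. The rate function and the free energy at inverse temperature $b\ge0$ are
\begin{equation}
I_n(x)=-\frac1D\ln\Pr(\cE\le x),\qquad
f_n(b)=-\frac1D\ln\int e^{-bD\cE(\psi)}\,d\psi .
\end{equation}
This partition function was introduced for qubits by Facchi, Florio, Marzolino, Parisi and Pascazio, who computed the first terms of its high-temperature expansion~\cite{FFMPP}. Recent work studies the potential in other ensembles of qubit states~\cite{Trotta}. We know of no earlier determination of the free energy at low temperature, and of no proof of a transition.

We now state the results. The following hypothesis is in force throughout.

\medskip\noindent
{\bf (H)} {\it $n\to\infty$ through integers of one parity, and $d=d(n)\ge n$ is a prime power. If $n$ is odd, then also $\ln d=o(n)$.}
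\medskip

\noindent Define
\begin{equation}
I(x)=-\ln\left(1-\sqrt{1-x}\right),\qquad
f(b)=\min_{0\le a<1}\left[b(1-a^2)-\ln(1-a)\right].
\label{limit}
\end{equation}
Let $b_c=\min_{0<a<1}[-a^{-2}\ln(1-a)]=2.455\ldots$ The minimum in (\ref{limit}) is attained at $a=0$ for $b\le b_c$, and at $a(b)=\frac12(1+\sqrt{1-2/b})$ for $b\ge b_c$. At $b_c$ the energy $f'(b)$ therefore jumps from $1$ to $x_c=1-a(b_c)^2=0.488\ldots$

\medskip\noindent
{\bf Theorem 1.} {\it Assume (H) with $n$ odd. Then $f_n(b)\to f(b)$ for every $b\ge0$, and $I_n(x)\to I(x)$ for $0<x\le x_c$.}

\medskip\noindent
{\bf Theorem 2.} {\it Assume (H) with $n$ even.

(a) $f_n(b)\to f(b)$ for $0\le b\le7/4$ and for $b\ge2+4/\sqrt3$. Also $I_n(x)\to I(x)$ for $0<x\le1/4$.

(b) $\gamma^{-1}\liminf_n I_n(1-\gamma)\to\infty$ as $\gamma\downarrow0$.

(c) For every subsequential limit $f_\infty$ of $f_n$ there is $b_*\in[7/4,b_c]$ such that $f_\infty(b)=b$ for $b\le b_*$, and the derivative of $f_\infty$ jumps at $b_*$.}

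\medskip\noindent
{\bf Theorem 3.} {\it Assume (H).

(a) For any $\epsilon_n\to0$ and fixed $\delta>0$, the states with $\cE\le\epsilon_n$ can be covered by $e^{o(D)}$ balls of radius $\delta$ in trace distance.

(b) Let $n$ be even and $0<x\le1/4$. There is a sequence $\epsilon_n\to0$ such that, for a Haar state $\psi$ conditioned on $\cE(\psi)\le x$,
\[
\max\{|\br\chi|\psi\kt|^2:\ \cE(\chi)\le\epsilon_n\}\longrightarrow\sqrt{1-x}\quad\text{in probability.}
\]}

For even $n$, the rescaled purity of Ref.~\cite{NMV} is $s=1+x$, so Theorem 2(a) covers the whole range $1<s\le5/4$ called regime I there. For one cut and small $x$ the probability scales as $x^{D/2}$~\cite{NMV}. For the average over exponentially many cuts it scales as $(x/2)^D$, so the exponent only doubles. Theorem 3 explains this: the conditioned state is an almost perfect state, taken from a short list, plus a remainder. Near the typical value the contrast is sharper. The one-cut rate function is quadratic there, while the multipartite one has infinite slope.

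The proofs compare $\Pr(\cE\le x)$ with the volume of a cap from below, and with a Gaussian variational problem from above. For the upper bound we condition on very noisy observations of $\psi$. This device comes from stochastic localization and nonlinear large deviations~\cite{CD,Eldan,EM}. Controlling a multilinear form by adding independent Gaussians to its arguments is close to an idea of Lata{\l}a~\cite{Latala}. The expansion of purities by weight is that of quantum weight enumerators~\cite{Scott}. The physical picture, in which algebraic ground states act as crystals of a model without disorder, is familiar from spin systems~\cite{MPR}.

\medskip
{\em Notation:} Write $\tr=D^{-1}\Tr$ and $\|O\|_2^2=\tr O^\dagger O$. For a set $C$ of qudits, $O_C$ is the normalized partial trace of $O$ over the complement of $C$, tensored with the identity there. The map $O\mapsto O_C$ is an orthogonal projection and an average of unitary conjugations. Set $\|O\|_*^2=\overline{\|O_A\|_2^2}$. For Hermitian $O$ we write $O=O_+-O_-$, and we use
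\begin{equation}
\|O'-O\|_2\ge\|O_-\|_2\qquad\text{whenever }O'\ge0 .
\label{cone}
\end{equation}

For a vector $u$, let $|u|$ be its Euclidean norm, $[u]=D|u\kt\br u|$, and $X_A$ its $N\times(D/N)$ matrix of coefficients. Put
\[
H_A(u)=\|[u]_A\|_2^2=N\Tr(X_AX_A^\dagger)^2,\qquad \|u\|_4^4=\overline{H_A(u)}=\|[u]\|_*^2 .
\]
Then $H_A^{1/4}$ is a multiple of a Schatten norm, and $\|\cdot\|_4$ is a norm. Unit vectors satisfy $\|\psi\|_4^4=1+\theta\cE(\psi)$. A uniformly random set $C$ of fixed size at most $k$ can be placed inside a uniformly random $A$, so
\begin{equation}
\EE_C\|[u]_C\|_2^2\le\|u\|_4^4 .
\label{mono}
\end{equation}
In particular $|u|\le\|u\|_4$. Finally, $\FF_C$ swaps the qudits of $C$ between two copies of the system, and $\FF$ swaps all of them.

\medskip
{\em Caps around a perfect state:} Fix a unit vector $\chi$ and let $P=|\chi\kt\br\chi|$. Condition a Haar state on $|\br\chi|\psi\kt|^2=a$. By invariance under the unitaries fixing $\chi$, the mean of $(|\psi\kt\br\psi|)^{\otimes2}$ has the form
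\[
\alpha\,P\otimes P+\alpha'(P\otimes1+1\otimes P)(1+\FF)+\alpha''(1+\FF).
\]
Take a unit vector $\chi'\perp\chi$. Expectation values in $\chi'\otimes\chi'$, $\chi\otimes\chi'$ and $\chi\otimes\chi$ give in turn $\alpha''=O(D^{-2})$, $\alpha'=O(D^{-1})$ and $\alpha=a^2+O(D^{-1})$.

The energy is the expectation value of $(N\overline{\FF_A}-1)/\theta$. The partial trace of any $\FF_C$ over one copy is a multiple of the identity. Hence the second and third terms, normalized to unit trace, both have energy $\br\cE\kt$, and the conditional mean energy is $\alpha\cE(\chi)+(1-\alpha)\br\cE\kt$.

The cap $|\br\chi|\psi\kt|^2\ge a$ has probability $(1-a)^{D-1}$. If $\cE(\chi)\le\epsilon_n\to0$ and $0\le a'<a<1$, Markov's inequality gives, for large $n$,
\begin{equation}
\Pr\left(|\br\chi|\psi\kt|^2\ge a,\ \cE(\psi)\le1-a'^2\right)\ge c(a,a')\,(1-a)^{D-1}
\label{cap}
\end{equation}
with $c(a,a')>0$. Taking $\chi$ perfect, we obtain $\limsup I_n(x)\le I(x)$ for $0<x\le1$.

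Splitting $[0,1]$ into $m$ equal intervals gives, for every $x$,
\begin{equation}
\min\Big\{b,\ \min_{1\le i\le m}\Big[b\,\frac{i-1}m+I_n\Big(\frac im\Big)\Big]\Big\}-\frac{\ln(m+1)}D\ \le\ f_n(b)\ \le\ bx+I_n(x).
\label{laplace}
\end{equation}
In particular $\limsup f_n(b)\le f(b)$ for all $b\ge0$.

\medskip
{\em Reduction to a mean and a covariance:} Call $(\phi,Z)$ {\it admissible} if $\phi$ is a vector and $Z$ is a Hermitian operator with $Z<1$ and $\tr Z=|\phi|^2$. It represents a random vector with mean $\phi$ and covariance $(1-Z)/D$. With $\Phi=[\phi]$, define its energy gain and its entropy cost by
\begin{equation}
\cG=\|\Phi\|_*^2-2\|\Phi-Z\|_*^2,\qquad \cC=-\tr\ln(1-Z)\ \ge\ |\phi|^2 .
\label{GC}
\end{equation}
By concavity of $\tr\ln$, we have $\cC\ge-\tr\ln(1-Z_A)$ for every $A$.

\medskip\noindent
{\bf Proposition.} {\it Fix $0<x\le1$. Let $\Omega\subset\{\cE\le x\}$ be measurable sets with $\Pr(\Omega)\ge e^{-O(D)}$. There are admissible pairs, with $\phi$ in the convex hull of $\Omega\cup\{0\}$, such that}
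\begin{equation}
\cG\ge1-x-o(1),\qquad \|\Phi-Z\|_*^2\le\theta x,\qquad \cC\le-D^{-1}\ln\Pr(\Omega)+o(1).
\label{prop}
\end{equation}

To prove it, we first separate the few-body part of the energy. Let $W$ run over the $D^2$ tensor products of generalized Pauli operators. They are unitary, and orthonormal for $\|\cdot\|_2$. Let $|W|$ be the size of the support of $W$. Let $K_W$ and $K'_W$ be the probabilities that this support lies in $A$ and in $B$. Then $\|O\|_*^2=\sum_WK_W|\tr W^\dagger O|^2$. Moreover $K_W\le2^{-|W|}$ and $K_W\le K'_W\le(2/3)^{|W|}$. For $|W|\le k$, the ratio $K'_W/K_W$ is at most $(k+1)/(k+1-|W|)$.

The sum of $W\otimes W^\dagger$ over the $W$ supported in $C$ is $d^{|C|}\FF_C$, and $\FF_A=\FF_B\FF$. So the form $h(u_1,u_2,u_3,u_4)=N\br u_1\otimes u_3|\overline{\FF_A}|u_2\otimes u_4\kt$ has two expansions:
\begin{equation}
h=\sum_WK_W\br u_1|W|u_2\kt\br u_3|W^\dagger|u_4\kt
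=\theta\sum_WK'_W\br u_1|W|u_4\kt\br u_3|W^\dagger|u_2\kt .
\label{two}
\end{equation}
Note that $h(u,u,u,u)=\|u\|_4^4$. H\"older's inequality for $X_A(v)X_A(u)^\dagger$ and $X_A(u)^\dagger X_A(v)$ gives
\begin{equation}
\sum_WK_W|\br u|W|v\kt|^2\le\|u\|_4^2\|v\|_4^2,\qquad
\sum_WK'_W|\br u|W|v\kt|^2\le\theta^{-1}\|u\|_4^2\|v\|_4^2 .
\label{holder}
\end{equation}

By (H) we can choose integers $r=o(n)$ with $r/\ln(2/\theta)\to\infty$. Let $\ell$ and $\ell'$ be the two sums in (\ref{two}) restricted to $|W|\le r$, the second without its prefactor $\theta$. Put
\[
R=\theta^{-1}(h-\ell)-\ell',\qquad R(u)=R(u,u,u,u).
\]
Let $L(O)=\sum_{|W|\le r}K_W|\tr W^\dagger O|^2$, and define $L'$ likewise with $K'$. Then $L\le L'\le(1+o(1))L$, and for unit vectors
\begin{equation}
\cE(\psi)=\theta^{-1}\big(L([\psi])-1\big)+L'([\psi])+R(\psi).
\label{split}
\end{equation}
By (\ref{holder}) and the Cauchy--Schwarz inequality,
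\begin{equation}
|R(u_1,u_2,u_3,u_4)|\le2\theta^{-1}\prod_i\|u_i\|_4 .
\label{cont}
\end{equation}
The remainder $R$ need not be small, but it is insensitive to noise.

\medskip\noindent
{\bf Lemma 1.} {\it For large $n$, fix any two arguments of $R$ to be $u$ and $v$. The $D\times D$ matrix of the remaining form has squared Hilbert--Schmidt norm at most $2^{-r/2}D\,\|u\|_4^2\|v\|_4^2$.}

\medskip\noindent{\it Proof.} Normalize $\|u\|_4=\|v\|_4=1$. The number of $W$ with $|W|\le r$ is $J\le d^{2r}\sum_{w\le r}\binom nw=D^{o(1)}$. If the two fixed arguments lie in different brackets of a term of $\ell$ or $\ell'$, that term is a rank-one matrix of norm at most $1$. Such terms contribute at most $2J/\theta=D^{o(1)}$ to the norm of $R$, which is negligible. We bound the squared norm of the rest in three cases.

If positions $1,2$ or $3,4$ are fixed, the rest is $\theta^{-1}(h-\ell)$. By orthogonality of the $W$ and (\ref{holder}), its squared norm is at most $\theta^{-2}2^{-r}D$.

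If positions $1,4$ or $2,3$ are fixed, the rest is $\theta^{-1}h-\ell'$. The second expansion gives the bound $\theta^{-1}(2/3)^rD$.

If positions $1,3$ or $2,4$ are fixed, the rest is $\theta^{-1}h$. Its squared norm is
\[
\theta^{-2}N^2\big|\overline{\FF_A}(u\otimes v)\big|^2=\theta^{-1}D\;\EE_C\br u\otimes v|\FF_C|u\otimes v\kt ,
\]
where $C$ is the symmetric difference of two independent copies of $A$. The bracket is at most the geometric mean of the (unnormalized) purities of $u$ and $v$ on $C$. These equal the purities on the complement of $C$. Given its size, $C$ is uniform, so by (\ref{mono}) the conditional mean of the bracket is at most $d^{-w}$, where $w=\min(|C|,n-|C|)$. The probability that $w\le r$ is at most $2\sum_{i\le r}\binom ni/\binom nk=2^{-n+o(n)}$. The squared norm is thus at most $\theta^{-1}(2^{-r}+2^{-n+o(n)})D$.

Since $\theta^{-1}=2^{o(r)}$ and $2/3<2^{-1/2}$, all three bounds are $o(2^{-r/2}D)$. \hfill$\square$

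\medskip
Now let $\psi$ be uniform on $\Omega$, so that $\|\psi\|_4^4\le2$. Put $M=\lceil2^{r/50}\rceil$. Let $g,g_1,g_2,\ldots$ be independent centered circular complex Gaussian vectors with covariance $D^{-1}$ times the identity, independent of $\psi$. They satisfy $\EE|g|^2=1$ and $\EE\|g\|_4^4=1+\theta\le2$. We observe
\[
y_i=\psi+Mg_i,\qquad 1\le i\le6M .
\]
Let $\cF_j$ be generated by $y_1,\ldots,y_j$, and set
\[
\phi_j=\EE(\psi|\cF_j),\qquad \varrho_j=\EE([\psi]\,|\cF_j),\qquad \Sigma_j=\varrho_j-[\phi_j].
\]
Jensen's inequality gives $\|\phi_j\|_4^4\le2$ and $\|\varrho_j\|_*^2\le1+\theta x$. Hence $\|\Sigma_j\|_*\le3$.

\medskip\noindent
{\bf Lemma 2.} {\it There is $j=j(n)\le6M$ such that}
\[
\EE\,\big|\EE(R(\psi)|\cF_j)-R(\phi_j)\big|\to0,\qquad \EE\big[\|\Sigma_j\|_*^2-L(\Sigma_j)\big]\to0 .
\]

\noindent{\it Proof.} The Clarkson--McCarthy inequality for the Schatten $4$-norm~\cite{McCarthy}, averaged over $A$, reads
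\[
\|u+v\|_4^4+\|u-v\|_4^4\ge2\|u\|_4^4+2\|v\|_4^4 .
\]
Apply it to $u=(\phi_i+\phi_j)/2$ and $v=(\phi_i-\phi_j)/2$ with $i>j$. Since $\EE\|u\|_4^4\ge\EE\|\phi_j\|_4^4$ by Jensen's inequality,
\[
\EE\|\phi_i-\phi_j\|_4^4\le8\left(\EE\|\phi_i\|_4^4-\EE\|\phi_j\|_4^4\right).
\]
The sequence $\EE\|\phi_j\|_4^4$ is nondecreasing and at most $2$. Hence some $j\in\{0,6,\ldots,6M-6\}$ satisfies
\begin{equation}
\EE\|\phi_i-\phi_j\|_4^4\le16/M\qquad(j\le i\le j+6).
\label{quiet}
\end{equation}
Fix this $j$, and write $U\simeq U'$ if $\EE|\EE(U-U'|\cF_j)|\to0$.

Let $i\ge j$. Fill three arguments of $R$ with $p$ copies of $\psi$ and $3-p$ vectors from $\phi_0,\ldots,\phi_i$. This defines a random linear or antilinear functional $\lambda$ of the remaining argument. Let $\hat\lambda$ be obtained by replacing the copies of $\psi$ with $y_{i+1},\ldots,y_{i+p}$.

The difference $\hat\lambda-\lambda$ is a sum of at most seven terms. Each has a coefficient at most $M^3$, and has one Gaussian argument that is independent of its other two. Averaging over that Gaussian first, Lemma 1 gives
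\[
\EE\sup_{|u|\le1}|\hat\lambda(u)-\lambda(u)|=O(M^32^{-r/4})\to0 .
\]
Since $\hat\lambda$ is $\cF_{i+p}$-measurable, $\lambda(\psi)\simeq\hat\lambda(\psi)\simeq\hat\lambda(\phi_{i+p})\simeq\lambda(\phi_{i+p})$. Using this with $p=3,2,1,0$ in succession,
\begin{align*}
R(\psi)&\simeq R(\psi,\psi,\psi,\phi_{j+3})\simeq R(\psi,\psi,\phi_{j+5},\phi_{j+3})\\
&\simeq R(\psi,\phi_{j+6},\phi_{j+5},\phi_{j+3})\simeq R(\phi_{j+6},\phi_{j+6},\phi_{j+5},\phi_{j+3}).
\end{align*}
By (\ref{cont}) and (\ref{quiet}), the last expression differs from $R(\phi_j)$ by $O(\theta^{-1}M^{-1/4})\to0$ in mean absolute value. This proves the first claim.

For the second, let $V=\sum_{|W|>r}K_W\tr(W^\dagger\Sigma_j)\,W$, which is Hermitian and $\cF_j$-measurable. Then
\[
\|\Sigma_j\|_*^2-L(\Sigma_j)=\tr V\Sigma_j=\EE(\br\psi|V|\psi\kt\,|\cF_j)-\br\phi_j|V|\phi_j\kt .
\]
We have $\EE|Vg_{j+1}|^2=\EE\|V\|_2^2\le9\cdot2^{-r}$, and $|\br u|V|v\kt|\le3\|u\|_4\|v\|_4$ by (\ref{holder}). The same steps give
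$\br\psi|V|\psi\kt\simeq\br\phi_{j+1}|V|\psi\kt\simeq\br\phi_{j+1}|V|\phi_{j+1}\kt\simeq\br\phi_j|V|\phi_j\kt$. \hfill$\square$

\medskip\noindent{\it Proof of the Proposition.} Take the conditional expectation of (\ref{split}), and use Lemma 2 and the convexity of $L$ and $L'$. On an event of probability $1-o(1)$,
\[
x\ge\theta^{-1}\big(L(\varrho_j)-1\big)+L'(\varrho_j)+\theta^{-1}\big(\|[\phi_j]\|_*^2-L([\phi_j])\big)-L'([\phi_j])-o(1).
\]
Both quantities multiplied by $\theta^{-1}$ are nonnegative, so we may replace $\theta^{-1}$ by $1$. We may also replace $L'$ by $L$ at a cost $o(1)$. By the second claim of Lemma 2, $L(\varrho_j)-L([\phi_j])=\|\varrho_j\|_*^2-\|[\phi_j]\|_*^2+o(1)$, again with probability $1-o(1)$. Since $\|\varrho_j\|_*^2=1+\|\varrho_j-1\|_*^2$, we obtain
\begin{equation}
1-x\le\|[\phi_j]\|_*^2-2\|\varrho_j-1\|_*^2+o(1).
\label{energy}
\end{equation}

The observations carry little information. Comparing the law of $y_i$ given $\psi$ with that of $Mg_i$ bounds the mutual information between $\psi$ and $\cF_j$ by $jD/M^2\le6D/M$. So the conditional law $\nu$ of $\psi$ given $\cF_j$ has mean relative entropy at most $-\ln\Pr(\Omega)+6D/M$ with respect to the Haar measure.

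For $\psi$ of law $\nu$, the vector $|g|\psi$ has the same relative entropy with respect to $g$ as $\nu$ has with respect to the Haar measure. Its mean is $\phi=(\EE|g|)\,\phi_j$, and its covariance is $(1-Z)/D$, where $1-Z=\varrho_j-[\phi]$. Its mean squared norm is $1$. Circular Gaussians maximize entropy at given covariance, so this relative entropy is at least $-\ln\det(1-Z)=D\cC$.

Thus $(\phi,Z)$ is almost surely admissible, and $\EE\,\cC\le-D^{-1}\ln\Pr(\Omega)+6/M$. As $\cC\ge0$, some outcome satisfies both (\ref{energy}) and the last inequality of (\ref{prop}). The other two inequalities follow from $\Phi-Z=\varrho_j-1$ and $1\ge\EE|g|\to1$. \hfill$\square$

\medskip
It remains to solve the variational problem. Suppose that, for a given $b$ and every $x\in(0,1]$, the pairs provided by the Proposition for $\Omega=\{\cE\le x\}$ satisfy
\begin{equation}
b(1-\cG)+\cC\ge f(b)-o(1).
\label{goal}
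\end{equation}
Then $\liminf I_n(x)\ge f(b)-bx$, and (\ref{laplace}) gives $f_n(b)\to f(b)$. If $b\ge b_c$, the choice $x=1-a(b)^2$ also gives $I_n(x)\to I(x)$.

\medskip
{\em Odd $n$:} Here $\theta\to0$, so $\|\Phi-Z\|_*\to0$. Since $\Phi_A\ge0$, inequality (\ref{cone}) gives $\overline{\|(Z_A)_-\|_2^2}\to0$. As $0\le(Z_A)_+<1$, it follows that
\[
\cG\le\overline{\tr\,(Z_A)_+^2}+o(1),\qquad
\cC\ge-\overline{\tr\ln\big(1-(Z_A)_+\big)}-o(1).
\]
Up to $o(1)$, the left side of (\ref{goal}) is therefore at least an average of $b(1-z^2)-\ln(1-z)$ over numbers $z\in[0,1)$. This is at least $f(b)$ for every $b$, which proves Theorem 1.

\medskip
{\em Even $n$, high and low temperature:} Now $\Phi$ and $Z$ may differ at finite energy cost. Rewrite (\ref{GC}) as $\cG=2\|Z\|_*^2-\|\Phi-2Z\|_*^2$, and recall that $\tr\Phi_A=\tr Z_A$. For any real $\eta$ we obtain
\begin{equation}
\cC-b\cG\ge\overline{\tr\Psi(Z_A)}+b\left[\|\Phi-2Z+\eta\|_*^2-\overline{\tr(\eta-2Z_A)_+^2}\right],
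\label{dual}
\end{equation}
where
\[
\Psi(z)=-\ln(1-z)-b\left[2z^2-2\eta z+\eta^2-(\eta-2z)_+^2\right],\qquad z<1 .
\]
The bracket in (\ref{dual}) is nonnegative by (\ref{cone}), so it suffices to minimize $\Psi$.

Take $b=7/4$ and $\eta=2/7$. For $z\le1/7$, $\Psi=-\ln(1-z)-z+\frac72z^2\ge0$. For $z\ge1/7$, $(1-z)\Psi'=7z^2-8z+2$. The only local minimum in that range is at $z=(4+\sqrt2)/7$, where $\Psi=0.021\ldots>0$. Hence $\cC\ge\frac74\cG$. Since $\cC\ge0$, inequality (\ref{goal}) holds for all $b\le7/4$.

Next take $b\ge2+4/\sqrt3$ and $\eta=a=a(b)$. Then $a\ge\sqrt3/2$, $2ab(1-a)=1$ and $\Psi(a)=f(b)-b$. For $z\ge a/2$,
\[
(1-z)\Psi'(z)=4b\,(z-a)\,(z-1+a/2).
\]
The only local minimum in that range is $z=a$, and it is nondegenerate. For $z\le a/2$, the bound $-\ln(1-z)\ge z$ gives
\[
\Psi(z)\ge2bz^2-(2ab-1)z\ge-\frac{a^3}{4(1-a)} .
\]
With $v=1-a$, this says
\[
\Psi(z)-\Psi(a)\ge\frac1{4v}+\frac{1-3v+v^2}4+\ln v .
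\]
The right side decreases on $(0,1/4]$ and equals $0.0099\ldots>0$ at $v=1-\sqrt3/2$. So $a$ is the unique global minimum of $\Psi$, and (\ref{goal}) holds. This proves Theorem 2(a). Since $\Psi$ grows quadratically at $-\infty$, we also have, for some $c>0$ depending on $b$,
\begin{equation}
\Psi(z)\ge\Psi(a)+c\,(z-a)^2 .
\label{stable}
\end{equation}

\medskip
{\em Even $n$, the order of the transition:} We show that a small entropy cost buys a much smaller energy gain. The argument uses that $\Phi$ has rank one.

\medskip\noindent
{\bf Lemma 3.} {\it For every $\Lambda>0$ there is $c_0>0$ such that, for all large even $n$, every admissible pair with $\cC\le c_0$ has $\cG\le\cC/\Lambda$.}

\medskip\noindent{\it Proof.} We may assume $\cG>0$. Put $Y=Z_+$, so that $0\le Y\le1$ and $Z_A\le Y_A$. From $-\ln(1-z)\ge z+z_+^2/2$ we get $\|Y\|_2^2\le2\cC$. From $0<\cG\le4\,\overline{\tr\Phi_AY_A}-\|\Phi\|_*^2$ we get $\|\Phi\|_*^2\le32\,\cC$.

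{\it Step 1.} We claim that for every $\tau>0$, if $n$ is large and $\cC$ is small enough in terms of $\tau$, then
\begin{equation}
\overline{\br\phi|Y_AY_B|\phi\kt}\le\tau\,\cC .
\label{both}
\end{equation}

For $0<t<1/2$, average $Y_C$ over the subsets $C\subset A$ of size $\lfloor tk\rfloor$. This multiplies the components of $Y_A$ of weight $w$ by a number in $[0,t^w]$, which tends to $t^w$ uniformly in $w$ as $n\to\infty$. The sequences $(2^{-w/2}t^w)_{w\ge0}$, $0<t<1/2$, span a dense subspace of the null sequences with the supremum norm. Indeed, a summable sequence annihilating them all would define a power series that vanishes on an interval.

Approximate the sequence $2^{-w/2}$ in this way, and recall that $K_W\le2^{-|W|}$. For each $\delta>0$ we obtain a linear combination $Y_A^\delta$ of the above averages such that, for large $n$,
\[
\overline{\|Y_A-Y_A^\delta\|_2^2}\le\delta^2\|Y\|_2^2 .
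\]
The sum $\kappa_\delta$ of the absolute values of its coefficients depends only on $\delta$, and $\|Y_A^\delta\|_\infty\le\kappa_\delta$.

If $O$ and $O'$ act on opposite sides of the cut, H\"older's inequality gives $|\br\phi|OO'|\phi\kt|\le H_A(\phi)^{1/2}\|O\|_2\|O'\|_\infty$. Replacing $Y_A$ by $Y_A^\delta$, and then $Y_B$ by $Y_B^{\delta'}$, therefore changes the left side of (\ref{both}) by at most $(\delta+\kappa_\delta\delta')\|\Phi\|_*\|Y\|_2$.

What remains is a combination of averages of $\br\phi|Y_CY_{C'}|\phi\kt$. Here $C$ and $C'$ are disjoint, and their union is a uniformly random set of fixed size at most $k$. Each such term is at most $\|\Phi_{C\cup C'}\|_2\|Y\|_2^2$. By (\ref{mono}),
\[
\overline{\br\phi|Y_AY_B|\phi\kt}\le8\,\cC\left(\delta+\kappa_\delta\delta'+\kappa_\delta\kappa_{\delta'}\sqrt{2\cC}\right).
\]
Choosing $\delta$, then $\delta'$, then $\cC$ small proves (\ref{both}).

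{\it Step 2.} Fix $\varepsilon>0$. Let $P^A$ and $P^B$ be the spectral projectors of $Y_A$ and $Y_B$ on $(\varepsilon,\infty)$, and put $m_A=|P^AP^B\phi|^2$. By (\ref{both}), $\overline{m_A}\le\varepsilon^{-2}\tau\,\cC$.

Let $P'\le P^A$ be the spectral projector of $[P^AP^B\phi]_A$ on $(1,\infty)$, and set
\[
u=(P^A-P')P^B\phi,\qquad Q=1-P^A+P',\qquad Q'=1-P^B .
\]
Then $\tr P'\le m_A$ and $H_A(u)\le m_A$. Also $QZ_AQ\le\varepsilon+P'$ and $Q'Z_BQ'\le\varepsilon$. Compressing by $Q$ and $Q'$ and expanding the squares gives
\begin{align*}
\|\Phi_A-Z_A\|_2^2&\ge H_A(Q\phi)-2\varepsilon|\phi|^2-2\sqrt{H_A(\phi)\,m_A},\\
\|\Phi_B-Z_B\|_2^2&\ge H_A(Q'\phi)-2\varepsilon|\phi|^2 .
\end{align*}

Split the rows of the coefficient matrix of $\phi-u$ according to $1-Q,Q$, and its columns according to $1-Q',Q'$. The upper left block vanishes. For the Schatten $4$-norm, direct multiplication shows that
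\[
\left\|\begin{pmatrix}0&X_1\\X_2&X_3\end{pmatrix}\right\|^4
=\left\|\begin{pmatrix}X_2&X_3\end{pmatrix}\right\|^4+\left\|\begin{pmatrix}X_1\\X_3\end{pmatrix}\right\|^4-\|X_3\|^4 .
\]
Hence $H_A(\phi-u)\le H_A(Q\phi)+H_A(Q'\phi)$. By the triangle inequality, $H_A(\phi)-H_A(\phi-u)\le4H_A(\phi)^{3/4}m_A^{1/4}$.

Since $A$ and $B$ have the same distribution, $\cG$ is the average of $H_A(\phi)-\|\Phi_A-Z_A\|_2^2-\|\Phi_B-Z_B\|_2^2$. Combining the estimates and using H\"older's inequality over $A$,
\[
\cG\le\cC\left[4\varepsilon+2\,(32\,\varepsilon^{-2}\tau)^{1/2}+4\cdot32^{3/4}(\varepsilon^{-2}\tau)^{1/4}\right].
\]
Choose $\varepsilon$ and then $\tau$ so that the bracket is at most $1/\Lambda$. \hfill$\square$

\medskip
The Proposition and Lemma 3 give $\liminf I_n(1-\gamma)\ge\min(c_0,\Lambda\gamma)$, which proves Theorem 2(b).

For (c), pass to a further subsequence along which $I_n$ converges to some $I_\infty$ at all rational points of $(0,1]$. By (\ref{laplace}), $b-f_\infty(b)=\sup_\gamma[b\gamma-I_\infty(1-\gamma)]$, with $\gamma$ rational in $[0,1)$. We have $I_\infty(1)=0$, and by (b) there is $\gamma_0>0$ such that $I_\infty(1-\gamma)\ge3\gamma$ for $\gamma\le\gamma_0$. Thus, for $b\le3$,
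\[
b-f_\infty(b)=\max\Big\{0,\ \sup_{\gamma>\gamma_0}[b\gamma-I_\infty(1-\gamma)]\Big\}.
\]
The inner supremum is a continuous convex function of $b$ with slope at least $\gamma_0$. It is nonpositive at $b=7/4$ by (a). It is positive for $b_c<b\le3$, because $f_\infty\le f<b$ there. Its zero is the required $b_*$, and Theorem 2 is proved.

\medskip
{\em The ordered phase:} Take a maximal $\delta$-separated subset of $\{\cE\le\epsilon_n\}$ for the trace distance $(1-|\br\chi|\chi'\kt|^2)^{1/2}$, and let $\mathcal N$ be its size. Choose $a\in(\sqrt3/2,1)$ with $2\sqrt{1-a}<\delta$. The caps of fidelity at least $a$ around its points are disjoint. For $\sqrt3/2<a'<a$, inequality (\ref{cap}) and Theorem 1 or 2(a) give
\[
\mathcal N\,c(a,a')\,(1-a)^{D-1}\le\Pr(\cE\le1-a'^2)=(1-a')^De^{o(D)} .
\]
Letting $a'\uparrow a$ shows that $\mathcal N=e^{o(D)}$. This is Theorem 3(a).

For (b), put $a=\sqrt{1-x}$ and $b=1/[2a(1-a)]$, and fix $\epsilon>0$. Let $\Omega$ be the set of states with $\cE\le x$ whose fidelity with every state of energy at most $\epsilon$ is below $a-\epsilon$. Suppose that its conditional probability stays bounded away from zero along a subsequence.

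The Proposition then provides pairs with $\cC-b\cG\le\Psi(a)+o(1)$. By (\ref{dual}) and (\ref{stable}), $\|Z-a\|_*\to0$ and the bracket in (\ref{dual}) tends to zero. Since $(a-2z)_+\le2|z-a|$, we get $\|\Phi-a\|_*\to0$. Hence $|\phi|^2\to a$, and $\chi=\phi/|\phi|$ has $\cE(\chi)\to0$. But $\phi$ lies in the convex hull of $\Omega\cup\{0\}$, so some $\psi\in\Omega$ has $|\br\chi|\psi\kt|\ge|\phi|$. This contradicts the definition of $\Omega$.

A diagonal argument now gives $\epsilon_n\to0$ for which the maximal fidelity is at least $a-\epsilon_n$ with conditional probability tending to one. Conversely, by (a) the Haar probability that it exceeds $a+2\delta$ is at most $e^{o(D)}(1-a-\delta)^D$ for small $\delta>0$. This is negligible compared with $\Pr(\cE\le x)$, and Theorem 3 is proved.

\medskip
{\em Monte Carlo dynamics:} Theorem 2(b) limits local searches for highly entangled states. Let $n$ be even, fix any $b\ge0$, and choose $\gamma>0$ so small that $\liminf I_n(1-\gamma)>(3b+2)\gamma$. Consider a Markov chain that preserves the measure $\mu=e^{bD(1-\cE)}d\psi$, changes $\cE$ by at most $\gamma$ per step, and starts from a Haar state. With probability tending to one, its energy stays above $1-\gamma$ for $e^{\gamma D}$ steps.

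Indeed, the initial energy tends to $1$ in probability, because its mean tends to $1$ and its lower tail is negligible. On $\{\cE\le1+\gamma\}$ the initial law is at most $e^{b\gamma D}\mu$, and the chain preserves this bound. To descend, the chain must visit the shell $1-2\gamma\le\cE\le1-\gamma$, whose $\mu$-measure is at most $e^{-(b+2)\gamma D}$. The probability of such a visit at any given step is thus at most $e^{-2\gamma D}$, and a union bound finishes the argument.

\medskip
In conclusion, under (H) the multipartite potential has a first-order transition, and the probability of nearly maximal entanglement across all balanced cuts is set by the neighborhoods of perfect states. For odd $n$ the free energy is determined at every positive temperature. For even $n$ we have not proved that $f_n$ converges for $7/4<b<2+4/\sqrt3$, nor that $b_*=b_c$. We have not determined the rate function between the stated ranges and $x=1$, and we have treated only the purity. Qubits lie outside (H). For them the minimal energy tends to the typical value $1$~\cite{cuts}, so any corresponding transition must be sought on a finer energy scale.

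\end{document}
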